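# Single-valued branches of convex differential inclusions of parabolic type and the duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex, compact-valued differential inclusion of parabolic type is considered for $n$ functions of time and $N$ space variables. The value of its dual problem is compared with the infimum over single-valued branches $f(x)\in a(x)$. If $n\le N+1$ and $a$ is not single-valued, there is a linear functional for which, on open sets of initial data, all Borel branches gain arbitrarily little over constant controls. This happens although the classical sufficient conditions for optimality hold. If $n\ge N+2$, smooth branches leave no gap for a residual set of initial data. For $N+2\le n\le 2N+2$, a class of linear functionals and open sets of data, the gap is bounded below in terms of the Lipschitz constant of the branch. The exponent is exact when $n=N+2$.

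**AMS Subject Classifications:** Primary: 49K20, 49N15, 35R70; Secondary: 35K57, 54C65

**Keywords** Multivalued mapping · Selection · Duality gap · Lower bound · Reaction–diffusion system · Transversality

## 1 Introduction

Optimality conditions for differential inclusions of parabolic type have been developed through locally conjugate mappings and convex duality [1–4]. In [1] Mahmudov gives sufficient conditions for the first boundary value problem, constructs the dual problem, and shows that the two values agree when these conditions hold. His theorems concern classical solutions. To reach generalized solutions, he proposes to replace the inclusion $\Delta x-x_t\in a(x)$ by the equations $\Delta x-x_t=f(x)$, where $f$ is a measurable selection, or *branch*, of $a$ [1, Sect. 1 and Remark 3.3].

We take this proposal literally, with $f$ depending on $x$ alone, and determine how far the equality of values extends. In control terms, we ask whether one fixed law, using only the state at the current point, can match an arbitrary distributed control. The usual relaxation theorems [5] do not answer this, since their selections depend on the independent variables. Throughout, the operator is the Laplacian and $a$ is a convex mapping on $\mathbb R^n$ with compact values.

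The paper has two parts. The first contains the lower bounds. For $n\le N+1$, which includes the scalar case of [1, Remark 3.3], branches can lose almost the entire advantage of optimal over constant controls (Theorem 3.1). Up to $n=2N+2$, the dual value need not be attained by any continuous branch (Theorem 3.2).

The second part shows that the first threshold is exact. For $n\ge N+2$ and a residual set of initial data, every solution of the inclusion is a uniform limit of solutions generated by smooth branches (Theorem 4.1). For Borel branches and arbitrary initial data, $n$ is replaced by the Kalman rank, provided zero is an admissible control (Theorem 4.2).

We know of no earlier comparison of these values. Optimization over the nonlinearity of a semilinear equation is studied in [6] from the viewpoint of stationarity conditions. Realization theorems [7,8] produce prescribed dynamics with a freely chosen nonlinearity, whereas ours must stay in a given compact set. The closest result is the probabilistic embedding theorem of Barański, Gutman and Śpiewak [9]: a $d$-dimensional set can be mapped almost everywhere injectively into $\mathbb R^{d+1}$, but in general not into $\mathbb R^d$. We adapt their Fubini argument in Theorem 4.2.

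Smooth branches require more. When $n=N+2$, a solution may cross itself along a hypersurface of space-time, and a continuous branch must use the same control on both sheets. For ordinary differential equations in the plane this obstruction cannot be removed (Remark 4.1). We show that diffusion removes it. The tools we borrow are jet transversality [10], Yomdin's polynomial approximation [11], Wongkew's volume estimate [12] and kernel averaging [13].

Section 4 ends with an autonomous problem for two heat equations. It has a gap on an open set of data, and adding one uncontrolled heat equation closes the gap generically.

## 2 Necessary facts and problem statement

Let $G\subset\mathbb R^N$, $N\ge1$, be a bounded domain with $C^\infty$ boundary. Put $D=(0,1)\times G$, $H=[0,1]\times\partial G$ and $z=(t,\tau)$. The operators $\Delta$ and $\nabla_\tau$ act in $\tau$, and $\nabla$ acts in $z$. Let $X$ be the Banach space of continuous functions $\overline G\to\mathbb R^n$ vanishing on $\partial G$. For $\alpha\in X$ consider the problem

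$$I(x)=\int_D g(x(z),z)\,dz\to\inf, \tag{1}$$

$$\Delta x-x_t\in a(x)\ \text{ in }D,\qquad x(0,\cdot)=\alpha,\qquad x=0\ \text{ on }H. \tag{2}$$

Here $g$ is smooth on $\mathbb R^n\times\overline D$ and convex in $x$. The mapping $a$ has a convex graph and nonempty compact values on $\mathbb R^n$. As in [1], put

$$W_M(v^*)=\inf_{v\in M}\langle v,v^*\rangle,\qquad \Omega_a(\xi^*,v^*)=\inf_{\xi,\ v\in a(\xi)}\{-\langle\xi,\xi^*\rangle+\langle v,v^*\rangle\}.$$

**Lemma 2.1** *We have $a(x)=Ax+U$, where $A$ is a matrix and $U=a(0)$.*

*Proof* The functions $x\mapsto W_{a(x)}(\pm v^*)$ are finite and convex. Their sum is nonpositive, hence constant, so both are affine. Thus $W_{a(x)}(v^*)=\langle x,l(v^*)\rangle+W_U(v^*)$. The function $\langle x,l(v^*)\rangle=\lim_{\lambda\to\infty}\lambda^{-1}W_{a(\lambda x)}(v^*)$ is concave in $v^*$, both for $x$ and for $-x$. Hence $l$ is linear, and we take $A=l^*$. ∎

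A *control* is a measurable function $u:D\to U$. The admissible solutions of (2) are

$$x[\alpha,u]=P(t)\alpha+Ju,\qquad P(t)=e^{-tA}e^{t\Delta},\qquad (Ju)(t)=-\int_0^tP(t-s)u(s)\,ds, \tag{3}$$

where $e^{t\Delta}$ is the Dirichlet heat semigroup. Its kernel $\Gamma$ is bounded by the Gaussian kernel. The operator $J$ is bounded from $L^p(D)$ to $W^{2,1}_p(D)\subset W^{1,p}(D)$ for $1<p<\infty$ [14, Ch. IV]. Hence it maps $L^\infty$ boundedly into each Hölder space of exponent less than one, and compactly into $C(\overline D)$.

A branch has the form $f(x)=Ax+\varphi(x)$ with $\varphi:\mathbb R^n\to U$, and we identify it with $\varphi$. It *generates* an admissible solution $x$ if

$$\Delta x-x_t=Ax+\varphi(x)\quad\text{a.e. in }D. \tag{4}$$

A Lipschitz branch generates exactly one solution, which is classical. Let $V$ be the value of (1), (2). Denote the infimum of $I$ over generated solutions by

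- $V_b$ for Borel branches;
- $V_s$ for Lipschitz branches of class $C^\infty$;
- $V_\Lambda$ for branches with $\operatorname{Lip}\varphi\le\Lambda$.

These values depend on $\alpha$, and $V\le V_b\le V_s$.

The dual problem of [1, Sect. 4] is to find the supremum $V_*$ of

$$I_*(x^*,u^*)=\int_D\big[\Omega_a(\Delta x^*+x^*_t-u^*,x^*)-g^*(u^*,z)\big]dz-\int_G\langle x^*(0,\tau),\alpha\rangle\,d\tau . \tag{5}$$

Here $g^*$ is the conjugate of $g$ in $x$, $u^*\in C(\overline D)$, and $x^*\in C^{1,2}(D)\cap C(\overline D)$ vanishes on $H$ and at $t=1$. The following standard fact shows that any gap below is caused by the use of branches.

**Lemma 2.2** *For every $\alpha\in X$ we have $V_*=V$.*

*Proof* By Lemma 2.1, $\Omega_a(\xi^*,v^*)$ equals $W_U(v^*)$ if $\xi^*=A^*v^*$, and $-\infty$ otherwise. So we need only consider pairs with

$$\Delta x^*+x^*_t=A^*x^*+u^*. \tag{6}$$

For such a pair and $x=x[\alpha,u]$, Duhamel's formula gives

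$$\int_D\langle u^*,x\rangle\,dz=\int_D\langle x^*,u\rangle\,dz-\int_G\langle x^*(0,\tau),\alpha\rangle\,d\tau. \tag{7}$$

With Young's inequality this yields $I_*\le I$.

An optimal solution $\tilde x=x[\alpha,\tilde u]$ exists by weak compactness of the controls. The function $u^*=g_x(\tilde x,\cdot)$ is continuous and locally Hölder in $D$, so (6) has a classical solution with the required boundary values. The first variation and (7) give

$$\langle x^*,\tilde u\rangle=W_U(x^*)\quad\text{a.e.} \tag{8}$$

Therefore $I_*(x^*,u^*)=I(\tilde x)$. ∎

For classical $\tilde x$, relations (6) and (8) with $u^*=g_x(\tilde x,\cdot)$ are the sufficient conditions of [1]. If the functional is linear, $g=\langle c(z),x\rangle$, then $u^*=c$ and $x^*$ does not depend on $\alpha$. In this case

$$I(x)-V_*=\int_D\Theta(z,u(z))\,dz,\qquad \Theta(z,u)=\langle x^*(z),u\rangle-W_U(x^*(z))\ge0. \tag{9}$$

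By (6), every $x^*\in C_c^\infty(D;\mathbb R^n)$ comes from a linear functional.

**Lemma 2.3** *At finitely many distinct points $z_i\in(0,\infty)\times G$, the value and the spatial derivatives of $P(t)\alpha$, up to any fixed order, can be prescribed arbitrarily by the choice of $\alpha\in X$.*

*Proof* The matrices $e^{-t_iA}$ are invertible, so we may assume $A=0$ and $n=1$. If the assertion fails, there are distributions $\ell_i$ supported at $\tau_i$, not all zero, with

$$\sum_ie^{-\lambda_jt_i}\ell_i(\phi_j)=0$$

for all Dirichlet eigenpairs $(\lambda_j,\phi_j)$. Let $\ell$ be the sum of those nonzero $\ell_i$ for which $t_i$ is least. The derivatives of $\phi_j$ grow polynomially in $\lambda_j$, so $\ell(\phi_j)=O(e^{-c\lambda_j})$ for some $c>0$. Thus $\ell\in L^2(G)$. This is impossible for a nonzero distribution with finite support. ∎

For a fixed smooth $u$, the equation expresses $x_t$, $\nabla_\tau x_t$ and $x_{tt}$ as $\Delta x$, $\nabla_\tau\Delta x$ and $\Delta^2x$ plus terms of lower order. Hence the choice of $\alpha$ also allows us to prescribe:

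- the values of $x$ and $\nabla x$ at finitely many points;
- the whole 2-jet of $x$ at one point, subject only to $\Delta x-x_t=Ax+u$ there.

## 3 Lower bounds for single-valued branches of inclusions of parabolic type

In this section the functional is linear and $U$ is not a single point. We use the following condition: there are $z_+,z_-\in D$ with

$$4c_0:=\min_{u\in U}\,[\Theta(z_+,u)+\Theta(z_-,u)]>0. \tag{10}$$

It says that no control value is optimal at both points. Under (10), choose disjoint balls $B_\pm\Subset D$ centred at $z_\pm$ and $\delta_0>0$ so that, for $u,u'\in U$,

$$\begin{aligned}|\Theta(z,u)-\Theta(z_\pm,u)|&\le c_0&&\text{if } z\in B_\pm,\\ \Theta(z_+,u)+\Theta(z_-,u')&\ge3c_0&&\text{if }|u-u'|\le\delta_0.\end{aligned} \tag{11}$$

The model case is

$$x^*=(\chi_+-\chi_-)e,\qquad W_U(e)+W_U(-e)=-1, \tag{12}$$

where $\chi_\pm\in C_c^\infty(D)$ are probability densities with disjoint supports. A suitable multiple of the difference of two points of $U$ serves as $e$.

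In this case (10) holds and $I(x)=\int_D\langle x^*,u\rangle\,dz$. Every constant control gives $I=0$, while $V_*=-1$ for all $\alpha$. An optimal control can be chosen smooth, and equal to any given point of $U$ outside a compact subset of $D$. So there is a classical optimal solution satisfying the sufficient conditions of [1].

**Lemma 3.1** *Let $n\le N+1$, and let $B_\pm\Subset D$ be disjoint balls. There are probability densities $\chi_\pm\in C_c^\infty(B_\pm)$ with the following property. For each $\delta>0$ there is a nonempty open set of $\alpha\in X$ for which every solution generated by a Borel branch satisfies*

$$\Big|\int_D(\chi_+-\chi_-)\,\varphi(x)\,dz\Big|\le\delta.$$

*Proof* Let $z_\pm$ be the centres of the balls. By Lemma 2.3, choose $\alpha_0$ so that $p=P(t)\alpha_0$ vanishes at $z_\pm$ and $\nabla p(z_\pm)$ is the projection of $\mathbb R^{N+1}$ onto its first $n$ coordinates. Let $\varpi$ be the projection onto the remaining coordinates, and put

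$$\Phi^0_\pm(z)=(p(z),\varpi(z-z_\pm)).$$

Shrink the balls so that these maps are orientation-preserving diffeomorphisms near $\overline B_\pm$. Take a smooth probability density $\psi$ with compact support in $\Phi_+^0(B_+)\cap\Phi^0_-(B_-)$. Define $\chi_\pm=\psi(\Phi^0_\pm)\det\nabla\Phi_\pm^0$ on $B_\pm$.

Let $\lambda$ be large and $\|\alpha-\lambda\alpha_0\|_\infty<1$. By (3), uniformly over all admissible solutions,

$$x/\lambda-p=O(1/\lambda)\quad\text{in }C(\overline B_\pm)\cap W^{1,N+1}(B_\pm).$$

Put $\Phi_\pm=(x/\lambda,\varpi(z-z_\pm))$ and $\chi^\lambda_\pm=\psi(\Phi_\pm)\det\nabla\Phi_\pm$. Then $\|\chi_\pm^\lambda-\chi_\pm\|_{L^1}=O(1/\lambda)$, and $\Phi_\pm$ has degree one over $\operatorname{supp}\psi$.

Approximate $\Phi_\pm$ by smooth maps, uniformly and in $W^{1,N+1}$. The degree formula gives

$$\int_{B_\pm}k(\Phi_\pm)\,\chi^\lambda_\pm\,dz=\int k\,\psi\,d\xi$$

for continuous $k$. This is an equality of finite signed measures, so it holds for bounded Borel $k$. Taking $k(\xi)=\varphi(\lambda\xi_1,\dots,\lambda\xi_n)$, we obtain

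$$\int_{B_+}\chi_+^\lambda\varphi(x)\,dz=\int_{B_-}\chi_-^\lambda\varphi(x)\,dz.$$

Since $U$ is bounded, the integral in the lemma is $O(1/\lambda)$. ∎

**Theorem 3.1** *Let $n\le N+1$, and suppose that $U$ is not a single point.*

*(i) There is a functional of the form (12) such that, for every $\delta>0$,*

$$V_*=-1,\qquad -\delta\le V_b\le0$$

*on a nonempty open subset of $X$.*

*(ii) For every linear functional satisfying (10), $V_b>V_*$ on a nonempty open subset of $X$.*

*Proof* For (i), use the densities of Lemma 3.1 in (12). Constant controls are branches, so $V_b\le0$.

For (ii), apply the lemma with the balls in (11) and $\delta=\delta_0$. Put $u=\varphi(x)$ and $\bar u_\pm=\int\chi_\pm u\,dz\in U$. Since $\Theta(z_\pm,\cdot)$ is affine, (11) gives

$$\int_D(\chi_++\chi_-)\Theta(z,u)\,dz\ge\Theta(z_+,\bar u_+)+\Theta(z_-,\bar u_-)-2c_0\ge c_0 .$$

By (9), $V_b-V_*\ge c_0/\max(\chi_++\chi_-)$. ∎

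**Theorem 3.2** *Let $N+2\le n\le2N+2$, and let the functional be linear and satisfy (10). There is a nonempty open set of $\alpha\in X$ for which no continuous branch generates an optimal solution, and*

$$V_\Lambda-V_*\ge c_\eta\,\Lambda^{-(n-N-1)-\eta}\qquad\text{for all }\Lambda\ge1,\ \eta>0,$$

*with $c_\eta>0$ independent of $\Lambda$.*

*Proof* Put $l=n-N-1$, and write increments of $z$ as $(\omega,s)\in\mathbb R^{N+1-l}\times\mathbb R^l$. Choose $\alpha_0$ so that $p=P(t)\alpha_0$ vanishes at $z_\pm$ and

$$\nabla p(z_+)(\omega,s)=(\omega,s,0),\qquad \nabla p(z_-)(\omega,s)=(\omega,0,s).$$

Let $p^1$ denote the first $N+1-l$ components of $p$. The map

$$(z,z')\mapsto\big(p(z)-p(z'),\,p^1(z)\big)\in\mathbb R^{2N+2}$$

has an invertible differential at $(z_+,z_-)$. Take small concentric balls $B'_\pm\Subset B_\pm$. By degree theory, every continuous map uniformly close to this one on $\overline{B'_+}\times\overline{B'_-}$ covers a fixed ball about the origin.

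Fix a large $\lambda$, let $\|\alpha-\lambda\alpha_0\|_\infty<1$, and replace $p$ by $x/\lambda$. It follows that, for each admissible $x$, the set $x(B'_+)\cap x(B'_-)$ is nonempty and its projection onto the first $N+1-l$ coordinates contains a fixed ball. Hence there are at least $c\Lambda^{N+1-l}$ disjoint balls $E_j\subset\mathbb R^n$ of diameter $\delta_0/\Lambda$ centred in this set.

Suppose that $x$ is generated by $\varphi$ and $\operatorname{Lip}\varphi\le\Lambda$. By (11), for each $j$ there is a sign such that $\Theta(z_\pm,\varphi)\ge3c_0/2$ throughout $E_j$. For that sign, $\Theta(z,u(z))\ge c_0/2$ on $B_\pm\cap x^{-1}(E_j)$.

For any $\gamma<1$ the solutions are uniformly $\gamma$-Hölder on $B_\pm$. Each of these disjoint sets therefore contains a ball of radius $c_\gamma\Lambda^{-1/\gamma}$. By (9),

$$I(x)-V_*\ge c'_\gamma\,\Lambda^{N+1-l-(N+1)/\gamma}.$$

Take $\gamma$ close to one. For a continuous branch, the same argument with one sufficiently small ball $E_j$ gives $I(x)>V_*$. ∎

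**Remark 3.1** For special data, no value of $n$ suffices for Lipschitz branches. Let $G=(0,1)$ and $\alpha(\tau)=\alpha(1-\tau)$, and take $\chi_-(t,\tau)=\chi_+(t,1-\tau)$ in (12). By uniqueness, every Lipschitz branch generates a symmetric solution. Hence $V_s=0$, while $V_*=-1$. So Theorem 4.1(ii) below cannot hold for all $\alpha$.

## 4 Duality in the class of single-valued branches

Fix $u_0$ in the relative interior of $U$, and let $U_0=\operatorname{span}(U-u_0)$. Call a control *regular* if it equals $u_0+b$ with $b\in C_c^\infty(D;U_0)$. Regular controls are dense among all controls in $L^p$ for $p<\infty$. Thus their solutions are uniformly dense among the admissible ones.

**Theorem 4.1** *Let $n\ge N+2$.*

*(i) For each regular control $u$ there is a dense set of $\alpha\in X$ with the following property. For all $\eta>0$ and $\Lambda\ge1$, some $C^\infty$ branch with $\operatorname{Lip}\varphi\le\Lambda$ generates a solution $x$ with*

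$$\|x-x[\alpha,u]\|_\infty\le C\Lambda^{-1+\eta},$$

*where $C$ does not depend on $\Lambda$.*

*(ii) For a residual set of $\alpha\in X$, every admissible solution is a uniform limit of solutions generated by Lipschitz $C^\infty$ branches. For these $\alpha$ we have $V_s=V_b=V_*$ for every $g$.*

*Proof* Write $u=u_0+b$ and extend $b$ by zero. Put $m=N+2$, and let $\pi$ be the projection of $\mathbb R^n$ onto its first $m$ coordinates.

For $h>0$, $\beta\in X$ and $\vartheta\in[0,1]$, let $x^\vartheta$ be the solution on $D_h=(-h,\infty)\times G$ with control $u_0+(1-\vartheta)b$ and $x^\vartheta(-h)=\beta$. Its value $\alpha$ at $t=0$ does not depend on $\vartheta$, and $\alpha\to\beta$ as $h\to0$, uniformly for $\beta$ converging in $X$. It therefore suffices to prove (i) for these $\alpha$, for each $h$ and a dense set of $\beta$. Put $y^\vartheta=\pi x^\vartheta$.

**Step 1. General position.** Let $y=y^0$. For $z,z+r\theta\in D_h$, $r\in\mathbb R$ and $\theta\in S^N$, define the smooth function

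$$\Psi(z,r,\theta)=\frac{y(z+r\theta)-y(z)}{r},\qquad \Psi(z,0,\theta)=\nabla y(z)\theta .$$

Call a zero of $\Psi$ *tangential* if the derivative in $(\tau,r,\theta)$, with $t$ fixed, has rank less than $m$. For $r\ne0$ and $z'=z+r\theta$, this means

$$y(z)=y(z'),\qquad \operatorname{rank}\,[\nabla_\tau y(z),\nabla y(z')]<m. \tag{13}$$

We then call the ordered pair $(z,z')$ tangential. We claim that, for a residual set of $\beta$:

- (a) $y\neq0$ in $D_h$;
- (b) there is no tangential zero with $r=0$;
- (c) if $(z,z')$ is tangential, then $\nabla y(z)$ is injective, $(z',z)$ is not tangential, and $y(z)$ has no third preimage.

We use the following form of transversality. Suppose that a smooth map from a manifold $M$ to a Euclidean space depends affinely and continuously on $\beta$, and that its value at each point can be prescribed arbitrarily. Then, for a residual set of $\beta$, it avoids a given algebraic set of codimension greater than $\dim M$. Indeed, avoidance on a compact part of $M$ is an open condition. It is dense by Sard's theorem, applied to a finite-dimensional family of perturbations.

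Recall also that the $m\times k$ matrices of rank less than $m$, where $k\ge m$, form an irreducible variety of codimension $k-m+1$. The jets needed below can be prescribed by Lemma 2.3 and the comment after it.

Claim (a) follows from $m>N+1$.

For (b), the columns of the derivative at $r=0$ are $\nabla^2y(\theta,e_i)$ for the $N$ spatial basis vectors $e_i$, the vector $\frac12\nabla^2y(\theta,\theta)$, and the $N$ columns of $\nabla y|_{\theta^\perp}$. There are three cases.

- Suppose $\theta$ is not spatial. The spatial Hessian remains free to satisfy the equation, so $\Psi$ and all $2N+1$ columns are arbitrary. The excluded set has codimension $2N+2$, while $(z,\theta)$ has dimension $2N+1$.
- Suppose $\theta$ is spatial and $N\ge2$. Omit the column $\frac12\nabla^2y(\theta,\theta)$. A second spatial derivative orthogonal to $\theta$ remains free, so $\Psi$ and the other $2N$ columns are arbitrary. The codimension is $2N+1$ and the dimension is $2N$.
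- Suppose $\theta$ is spatial and $N=1$. The condition $y_\tau=0$ alone has codimension $3>2$.

For (c), relations (13) define an irreducible variety of codimension $2N+2$ in the space of pairs of 1-jets. This equals the dimension of the manifold of pairs. Failure of either of the first two assertions defines a proper subvariety, hence one of larger codimension. To see that it is proper, take a basis $f_1,\dots,f_m$ of $\mathbb R^m$, and let

$$\nabla_\tau y(z)=(f_1,\dots,f_N),\qquad y_t(z)=f_{N+2},$$

with all columns of $\nabla y(z')$ equal to $f_{N+1}$. A third preimage raises the codimension to $3N+4$, while triples have dimension $3N+3$. The claim is proved. Fix such a $\beta$.

**Step 2. Points with nearly equal values.** By (a), we can choose $\mu>0$ so that the sets

$$K_j=\{z\in\overline D:\ |y^0(z)|\ge j\mu\},\qquad j=1,\dots,5,$$

satisfy $\operatorname{supp}b\subset K_5$. They are compact subsets of $D_h$.

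Let $T$ be the set of first members of tangential pairs in $K_1\times K_1$. It is compact by (b). By (c), $y^0$ is injective on $T$ and is an immersion at each point of $T$. Hence there are open sets $T\subset Q'\Subset Q\Subset D_h$ such that

$$|z-z'|\le C|y(z)-y(z')|,\qquad z,z'\in Q, \tag{14}$$

for $y=y^0$, and therefore also for $y=y^\vartheta$ with $\vartheta$ small.

From now on $\vartheta$ and $\varepsilon>0$ are small, $y=y^\vartheta$, and $\Psi$ is formed from this $y$. Constants do not depend on $\vartheta$ or $\varepsilon$. We have

$$z\in K_{j+1},\quad z'\in\overline D,\quad |y(z)-y(z')|\le4\varepsilon\quad\Longrightarrow\quad z'\in K_j. \tag{15}$$

Put

$$r_\varepsilon(z)=\max\{|z-z'|:\ z'\in\overline D,\ |y(z')-y(z)|\le4\varepsilon\},\qquad q_\varepsilon=\varepsilon+r_\varepsilon\mathbf 1_{K_2\setminus Q'}.$$

For functions on $\overline D$ define

$$\|e\|_*=\sup\ \rho^{1-N}\int_{G\cap B_\rho}|e(t,\tau)|\,d\tau ,$$

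where the supremum is over $t\in[0,1]$ and balls $B_\rho\subset\mathbb R^N$ of radius $\rho$. We show that

$$\|q_\varepsilon\|_*\le C_\gamma\,\varepsilon^{1-\gamma}\qquad(0<\gamma<1). \tag{16}$$

Consider the compact set

$$Y=\{(z,r,\theta):\ z\in K_2\setminus Q',\ r\ge0,\ z+r\theta\in K_1\}.$$

For $\vartheta=0$ it contains no tangential zero. Near each of its zeros, complete $(\vartheta,t,\Psi)$ to a coordinate system $(\vartheta,t,\Psi,\omega)$ with $\omega\in\mathbb R^{N-1}$.

Let $Z_s(t)$ be the set of $\tau$ for which $|\Psi|\le s$ at some point $(t,\tau,r,\theta)\in Y$. For $\vartheta$ and $s$ small, finitely many charts cover all such points. Setting $\Psi=0$ in a chart moves $\tau$ by at most $Cs$. Thus, for $s\le s_0$, the set $Z_s(t)$ lies within $Cs$ of boundedly many smooth images of an $(N-1)$-dimensional cube. The derivatives of the parametrizations are bounded uniformly in $t$ and $\vartheta$. We deduce that

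$$|Z_s(t)\cap B_\rho|\le C_\gamma\, s^{1-\gamma}\rho^{N-1}\qquad(s,\rho>0). \tag{17}$$

This is immediate if $N=1$ or $s\ge\min(s_0,\rho)$. Otherwise, following [11], split each cube into $O(s^{-(N-1)/k})$ cubes of side about $s^{1/k}$. On each of them replace the parametrization by its Taylor polynomial of degree $k-1$, with error $O(s)$.

By a dimension count, $N$ polynomials of degree less than $k$ in $N-1$ variables satisfy a nontrivial polynomial relation whose degree is bounded in terms of $N$ and $k$. By Wongkew's theorem [12], the $Cs$-neighbourhood of the zero set of a nonzero polynomial meets $B_\rho$ in volume at most $C's\rho^{N-1}$ when $s\le\rho$. Here $C'$ depends only on $C$, $N$ and the degree. Taking $k\ge(N-1)/\gamma$ gives (17).

If $z\in K_2\setminus Q'$ and $r_\varepsilon(z)\ge r>0$, then $\tau\in Z_{4\varepsilon/r}(t)$ by (15). Integrating (17) with $s=4\varepsilon/r$ over $0<r<\operatorname{diam}D$ proves (16).

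**Step 3. Linear estimates.** Let $M_\sigma$ be convolution with a standard mollifier of radius $\sigma$ supported in $\{t\ge0\}$. Functions on $D$ are extended by zero. If $e$ is bounded and vanishes off $K_2$, then for small $\sigma$

$$\begin{aligned}\|Je\|_\infty&\le C\|e\|_*,\\ \|M_\sigma e\|_{C^1}&\le C\sigma^{-N-2}\|e\|_*,\\ \|J(e-M_\sigma e)\|_\infty&\le C\sigma^{1/(N+3)}\|e\|_*.\end{aligned} \tag{18}$$

The Gaussian bound, summed over balls of radius $\sqrt s$, gives $\|P(s)e(t)\|_\infty\le Cs^{-1/2}\|e\|_*$. This proves the first estimate. The second follows from $\|e\|_{L^1}\le C\|e\|_*$.

For the third, split the kernel of $J$ smoothly into parts supported in $t-t'\le2\lambda$ and in $t-t'\ge\lambda$. Since $\|M_\sigma e\|_*\le\|e\|_*$, the first part contributes at most $C\lambda^{1/2}\|e\|_*$. By interior estimates for $\Gamma$, the second part is Lipschitz in $z'$ near $K_2$, with constant $C\lambda^{-1-N/2}$ uniformly in $z$. Moving the convolution onto this kernel bounds its contribution by $C\sigma\lambda^{-1-N/2}\|e\|_{L^1}$. No term arises at $t'=0$, because the mollifier is one-sided. Take $\lambda=\sigma^{2/(N+3)}$.

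**Step 4. Branches defined by averaging.** Choose $\psi_0\in C_c^\infty(\mathbb R^m)$ with $0\le\psi_0\le1$, equal to one for $|\xi|\le2$ and to zero for $|\xi|\ge3$. Put $\psi=\psi_0^k$, where the integer $k$ is fixed in Step 5. Let

$$\nu=1\ \text{ on }Q,\qquad \nu=\varepsilon^{N+2}\ \text{ off }Q.$$

This weight gives priority to the sheet that is tangent at a crossing. For $v\in C^1(\mathbb R^{N+1};U_0)$ with bounded $C^1$ norm, define

$$\phi_v(\xi)=\frac{\int_D\nu(z')\,\psi\big((\xi-y(z'))/\varepsilon\big)\,v(z')\,dz'}{\varepsilon^{2N+4}+\int_D\nu(z')\,\psi\big((\xi-y(z'))/\varepsilon\big)\,dz'} .$$

This function is smooth, depends linearly on $v$, and takes values in the convex hull of $\{0\}\cup v(\overline D)$.

Let $d(\xi)$ be the denominator. Since $|\nabla\psi|\le C\psi^{1-1/k}$, Hölder's inequality gives

$$|\nabla\phi_v|\le C\|v\|_\infty\,\varepsilon^{-1}d^{-1/k}\le C\|v\|_\infty\,\varepsilon^{-1-(2N+4)/k}. \tag{19}$$

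For $w\in C(\overline D;\mathbb R^n)$ with $\|w\|_\infty\le\varepsilon$, put

$$R_wv=\phi_v(y+\pi w)-v\quad\text{on }\overline D.$$

Only points $z'$ with $|y(z')-y(z)|\le4\varepsilon$ contribute to $R_wv(z)$. By (15), if $v$ vanishes on $\overline D\setminus K_{j+1}$, then $R_wv$ vanishes off $K_j$. We claim that

$$|R_wv|\le C\|v\|_{C^1}\,q_\varepsilon\qquad\text{if }v=0\text{ on }\overline D\setminus K_3. \tag{20}$$

Let $z\in K_2$ and $\xi=y(z)+\pi w(z)$. The factor $\psi$ equals one for $z'\in D$ within distance $c\varepsilon$ of $z$. Hence $d(\xi)\ge c\varepsilon^{2N+3}$, and the constant term in the denominator has relative weight $O(\varepsilon)$. All contributing points lie within $r_\varepsilon(z)$ of $z$. This proves (20) for $z\notin Q'$.

If $z\in Q'$, the same small ball lies in $Q$, so $d(\xi)\ge c\varepsilon^{N+1}$. The whole of $D\setminus Q$ then has relative weight $O(\varepsilon)$. By (14), the contributing points of $Q$ lie within $C\varepsilon$ of $z$. This proves (20) in the remaining case.

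**Step 5. The fixed point.** Fix a small $\gamma>0$ and $k\ge(2N+4)/\gamma$. Put

$$\sigma=\varepsilon^{2(N+3)\gamma},\qquad \vartheta=\varepsilon\sigma^{-N-3}=\varepsilon^{1-2(N+3)^2\gamma},$$

where $\gamma$ is so small that $\vartheta\le\varepsilon^{1/2}$. Write $b^\vartheta=(1-\vartheta)b$. For $\|w\|_\infty\le\varepsilon$ define

$$e_w=R_wb^\vartheta,\qquad v_w=b^\vartheta-M_\sigma e_w,\qquad F(w)=J\big(\phi_{v_w}(y+\pi w)-b^\vartheta\big).$$

The function $e_w$ vanishes off $K_4$, so $M_\sigma e_w$ vanishes on $\overline D\setminus K_3$. By (16), (18) and (20),

$$\|e_w\|_*\le C\varepsilon^{1-\gamma},\qquad \|M_\sigma e_w\|_{C^1}\le C\varepsilon^{1-\gamma}\sigma^{-N-2}=o(\vartheta). \tag{21}$$

By linearity,

$$F(w)=J(e_w-M_\sigma e_w)-JR_wM_\sigma e_w.$$

The same estimates now give

$$\|F(w)\|_\infty\le C\varepsilon^{1-\gamma}(\varepsilon^{2\gamma}+\vartheta)=o(\varepsilon).$$

Thus, for small $\varepsilon$, $F$ maps the closed ball of radius $\varepsilon$ in $C(\overline D;\mathbb R^n)$ into itself. It is continuous and compact, so by Schauder's theorem it has a fixed point $w$.

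The values of $u_0+b^\vartheta$ lie at distance at least $c\vartheta$ from the relative boundary of $U$. By (21), $u_0+v_w$ takes values in $U$. Hence

$$\varphi(\xi)=u_0+\phi_{v_w}(\pi\xi)$$

is a smooth branch. The identity $w=F(w)$ says that $x=x^\vartheta+w$ solves (4) with initial value $\alpha$. Moreover, by (19),

$$\operatorname{Lip}\varphi\le C\varepsilon^{-1-\gamma},\qquad \|x-x[\alpha,u]\|_\infty\le C\varepsilon^{1-2(N+3)^2\gamma}.$$

Since $\gamma$ is arbitrarily small, (i) follows for large $\Lambda$. For bounded $\Lambda$, use a constant branch.

**Step 6.** Take a sequence of regular controls $u^j$ that is dense among all controls in $L^{N+2}(D)$. Let $X_{jk}$ be the set of $\alpha$ for which some Lipschitz $C^\infty$ branch generates a solution at distance less than $1/k$ from $x[\alpha,u^j]$. This set is open by continuous dependence on initial data, and dense by (i). Assertion (ii) holds on $\bigcap_{j,k}X_{jk}$, in view of Lemma 2.2. ∎

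The functionals (12) have regular optimal controls. So Theorems 3.2 and 4.1(i) give the following.

**Corollary 4.1** *Let $n=N+2$, and let the functional have the form (12). For a dense subset of the open set in Theorem 3.2,*

$$V_\Lambda-V_*=\Lambda^{-1+o(1)}\qquad(\Lambda\to\infty).$$

We do not know whether the exponent in Theorem 3.2 is exact for $N+3\le n\le2N+2$.

**Remark 4.1** The approximation in Theorem 4.1 fails for $N=0$, $n=2$. Consider a planar curve with a transversal self-crossing whose endpoints lie away from the resulting loop. Every uniformly close curve also meets itself. A trajectory of a Lipschitz autonomous equation that meets itself is periodic or constant, and so cannot leave its loop. In the proof above, the assumption $N\ge1$ is what prevents both $(z,z')$ and $(z',z)$ from being tangential.

For Borel branches there is a criterion that covers all initial data.

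**Theorem 4.2** *Suppose that $0\in U$ and $U\ne\{0\}$, and put*

$$\mathcal R=\operatorname{span}\,(U\cup AU\cup\dots\cup A^{n-1}U).$$

*The equality $V_b=V_*$ holds for all $\alpha\in X$ and all $g$ if and only if $\dim\mathcal R\ge N+2$.*

*Proof* If $\alpha$ takes values in $\mathcal R$, so do all admissible solutions. When $\dim\mathcal R\le N+1$, Theorem 3.1 applied in $\mathcal R$ gives a gap.

Now let $\kappa=\dim\mathcal R\ge N+2$, and fix any $\alpha$. It suffices to approximate $x[\alpha,u^0]$, where $u^0$ is regular with values in the relative interior of $U$. Choose $b_j\in C_c^\infty(D;U_0)$ with dense span in $L^{N+2}(D;U_0)$ and with $\sum_j\|b_j\|_{C^j}$ as small as we wish. Put

$$u=u^0+\sum_j\lambda_jb_j,\qquad x=x[\alpha,u],$$

where the $\lambda_j$ are independent and uniformly distributed on $[-1,1]$. Then $u$ is a control, and $u$ and $x$ are smooth in $D$.

For distinct $z,z'\in D$, the vectors $Jb_j(z)-Jb_j(z')$ span $\mathcal R$. To see this, suppose that $\ell\in\mathcal R$ is orthogonal to all of them, and assume $t\ge t'$. Then the kernels representing $\langle\ell,Jb(z)\rangle$ and $\langle\ell,Jb(z')\rangle$ for $U_0$-valued $b$ coincide. Just before time $t$, the heat kernel in the first concentrates at $\tau$. The second vanishes, or its heat kernel concentrates at $\tau'\ne\tau$. Therefore $e^{-sA^*}\ell\perp U_0$ for small $s>0$, and so $\ell=0$.

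We now argue as in [9]. Fix $z$, and cover $D\setminus\{z\}$ by countably many open sets, on each of which $\kappa$ fixed indices give a basis of $\mathcal R$. Freeze the other coefficients. If $x(z)=x(z')$, then these $\kappa$ coefficients equal the value at $z'$ of a smooth map into $\mathbb R^\kappa$. Its image is null, because $\kappa>N+1$. So $x(z)$ almost surely has no second preimage in $D$.

The set of pairs $((\lambda_j),z)$ for which a second preimage exists is $\sigma$-compact. By Fubini's theorem, we can choose the coefficients so that $x$ is injective on a $\sigma$-compact set $D_0\subset D$ of full measure. Define $\varphi(x(z))=u(z)$ for $z\in D_0$, and $\varphi=0$ off $x(D_0)$. This function is continuous on the image of each compact subset of $D_0$, hence Borel, and it generates $x$. ∎

We finish with an example in which neither the inclusion nor the functional depends on $(t,\tau)$. Let $G=(0,1)$ and consider

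$$\int_Dx_2\,dz\to\inf,$$

$$\partial^2_\tau x_1-\partial_tx_1=u_1,\qquad \partial^2_\tau x_2-\partial_tx_2=x_1+u_2,\qquad u_1^2+u_2^2\le1, \tag{22}$$

with the initial and boundary conditions of (2). The conjugate system (6) is

$$(\partial_\tau^2+\partial_t)x_2^*=1,\qquad(\partial_\tau^2+\partial_t)x_1^*=x_2^*.$$

By the maximum principle, $x_2^*<0$ in $D$. So the optimal control $\tilde u=-x^*/|x^*|$ is smooth in $D$, and the optimal solution is classical for every $\alpha$.

This control is not constant. Otherwise $x_1^*=cx_2^*$ for a constant $c$, and the conjugate system would give $x_2^*\equiv c$, which is impossible. Hence (10) holds.

Now adjoin to (22) the equation $\partial_\tau^2x_3=\partial_tx_3$, with the same type of initial and boundary conditions. The new component is uncontrolled and does not enter the functional, so $V_*$ is unchanged. Theorems 3.1(ii), 3.2 and 4.1(ii) give the following.

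**Theorem 4.3** *For problem (22), $V_b>V_*$ on a nonempty open set of initial data. After the third equation is adjoined, $V_s=V_*$ on a residual set of initial data. Nevertheless, on a nonempty open set of data for the enlarged problem, no continuous branch is optimal and $V_\Lambda-V_*\ge c_\eta\Lambda^{-1-\eta}$ for all $\Lambda\ge1$ and $\eta>0$.*
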